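\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[a4paper,includeheadfoot,margin=2.54cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ilc}{I_{\mathrm{lc}}}
\DeclareMathOperator{\cl}{cl}

\title{Constant-Competitive Online Cost Minimization over\\ Base Polyhedra with Dependent Log-Concave Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

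\begin{document}
\maketitle

\begin{abstract}
Motivated by the Online Duality-Driven Optimization (ODDO) framework, we study the sequential minimization of separable, nonnegative, nondecreasing convex costs over a submodular base polyhedron. We assume that the marginal costs are concave functions of a random vector that has a known log-concave density and is revealed over time. Its coordinates may be correlated to any degree. We prove that there is an online policy whose expected cost is at most $44$ times the expected offline optimum, for every base polyhedron and any number of stages. In particular, this gives a constant-factor prophet inequality for minimum-cost matroid bases with jointly log-concave nonnegative costs. The key idea is to predict the multiplier induced by the policy's own future decisions rather than the offline optimal multiplier. We do not claim that this prediction can be computed in polynomial time. We also show that the ratio can grow polynomially with the number of stages if the multipliers are fixed in advance, if the constraints are not submodular, or if only the marginal distributions are log-concave.
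\end{abstract}

\section{Introduction}

\subsection{Predicting multipliers for dependent data}

An electric vehicle must be full at departure, and a battery must end the day at a prescribed state of charge. In both cases a controller buys energy interval by interval without knowing the later costs. Whatever it postpones must be bought eventually, however expensive it has become. The feasible schedules in such problems form a submodular base polyhedron. The uncertain data, such as prices and household loads, are strongly correlated over time.

For these problems, Schoot Uiterkamp, Gerards, and Hurink \cite{ODDO} proposed Online Duality-Driven Optimization (ODDO). One predicts the optimal Lagrange multipliers, uses them as a price at each stage, and restricts each decision so that a feasible completion remains. For increasing, strictly convex costs on a base polyhedron, they bound the excess cost in terms of the predicted and optimal multipliers, provided that no multiplier is over-predicted. In their experiments, the ratio of online to offline cost is close to one.

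This analysis takes the quality of the prediction as given. It leaves open the question on which the approach rests: \emph{when the data are dependent, do there exist multiplier predictions that keep the ratio of online to offline cost bounded, whatever the horizon and the submodular constraints?} We answer this question affirmatively for log-concave data.

\subsection{Existing guarantees for online decisions under uncertainty}

Bounds on the ratio of the expected online and offline objective values are called prophet inequalities. We distinguish three lines of work.

The first concerns \emph{maximization}, where the decision maker may decline every offer. For independent values, half of the offline optimum can be attained on every matroid \cite{KW} and polymatroid \cite{DK}. Under arbitrary dependence, no constant is possible even for a single choice \cite{HK}. Positive results therefore restrict the dependence, for example through the sparsity of a linear model \cite{ISW} or the weighted degree of a Markov random field \cite{LPS}; see \cite{Correa} for recent work. The ratios in \cite{ISW,LPS} deteriorate as these parameters grow.

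The second concerns \emph{minimization}, where a demand must be met. Here even independence is not enough: the ratio is unbounded for one item and two stages \cite{EHLM,LM}. For a single choice among independent and identically distributed costs, Livanos and Mehta \cite{LM} obtain constant ratios under conditions on the hazard rate, including the tight factor $2$ for exponential costs. Other results treat the procurement of one divisible good from independent suppliers \cite{QVW}, independent costs in a bounded range \cite{LW}, and structures in complete graphs with independent edge costs \cite{FP}. All of these rely on independence.

The third concerns problems in which \emph{requests} rather than costs arrive online. Dual predictions are used for such problems in \cite{CTT}. Kesselheim et al.\ \cite{KMPS} obtain logarithmic ratios for covering and load balancing under arbitrary priors by following the conditional mean of the offline solution. When the costs are the uncertain part, the lower bounds above rule out guarantees for arbitrary priors.

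\subsection{Our contribution}

We consider nonnegative, nondecreasing convex costs whose marginal costs are concave in a random vector with a known log-concave density. We prove that on every base polyhedron some online policy costs, in expectation, at most $44$ times the offline optimum (Theorem~\ref{th_main}). The result has the following features.
\begin{enumerate}
\item It places no limit on the strength, sign, or range of the correlations. To our knowledge, it is the first constant-factor prophet inequality for cost minimization under general log-concave dependence, even for a single choice.
\item The constant does not depend on the horizon, the constraints, or the curvature of the costs. Linear costs are allowed, so online minimum spanning trees are a special case.
\item The policy compares marginal costs with a predicted multiplier, as ODDO does, but it updates the prediction at every stage. Updating is necessary, and neither submodularity nor joint log-concavity can simply be dropped (Proposition~\ref{prop_limits}).
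\end{enumerate}
Unlike ODDO, our policy needs the distribution of the data, and we do not show that it can be computed efficiently. For linear costs on a matroid, we also show that a simple rule based on the mean offline multiplier has a logarithmic ratio (Proposition~\ref{prop_mean}).

The main difficulty is repeated postponement. Declining an offer can look harmless because a slightly more expensive substitute will follow. If that substitute is declined for the same reason, and so on, the losses can accumulate over the horizon. We control this effect with two ideas. First, the policy counts only on those future offers that it will itself select. Second, in the analysis we reveal the data one binary digit at a time. This preserves log-concavity and ensures that no conditional probability more than doubles in one step. We can therefore examine each declined offer at a moment when it has become risky but is still likely to be replaced.

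Section~\ref{sec_frame} describes the model and the policy, and Section~\ref{sec_analysis} proves the guarantees. Section~\ref{sec_limits} gives lower bounds. Sections~\ref{sec_disc} and~\ref{sec_concl} discuss open questions and conclude.

\section{The framework}
\label{sec_frame}

We first state the problem and the main theorem. We then reduce the problem to matroids, define the policy, and illustrate it.

\subsection{Problem formulation}

Let $\cT := \{1,\dots,T\}$ be the set of stages, and let $r : 2^{\cT} \to \R$ be a known submodular function with $r(\emptyset)=0$. Its base polyhedron is
\[
\cB(r) := \Big\{ x \in \R^T \ \Big|\ \sum_{t \in \cX} x^t \le r(\cX) \ \ \forall \cX \subset \cT, \quad \sum_{t \in \cT} x^t = r(\cT) \Big\}.
\]
On $\cB(r)$, the variable $x^t$ ranges from $l^t := r(\cT) - r(\cT \setminus \{t\})$ to $u^t := r(\{t\})$. Given the data $w$, the offline optimum is
\[
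\OPT(w) := \min_{x \in \cB(r)} \ \sum_{t \in \cT} f^t(x^t,w).
\]

\begin{definition}
The class $\Ilc$ consists of the instances with the following properties.
\begin{enumerate}
\item The random vector $w \in \R^d$ has a known log-concave density and takes its values in an open convex set $\cW$.
\item There are integers $0 \le d^1 \le \dots \le d^T \le d$ such that $f^t$ depends on $w$ only through its first $d^t$ coordinates. These coordinates are observed before $x^t$ is chosen.
\item Each $f^t(\cdot,w)$ is convex and continuous on $[l^t,u^t]$, and $f^t(l^t,w)=0$.
\item For $l^t \le x \le x' \le u^t$, the increment $f^t(x',\cdot) - f^t(x,\cdot)$ is nonnegative and concave on $\cW$.
\end{enumerate}
\end{definition}

An \emph{online policy} chooses each $\hat x^t$ as a function of the first $d^t$ coordinates of $w$, such that $\hat x \in \cB(r)$ with probability one. All expected costs are finite, because a concave function has an affine majorant and $w$ has a finite mean.

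\begin{theorem}
\label{th_main}
For every instance in $\Ilc$ there is an online policy with
\[
\E\Big[ \sum_{t \in \cT} f^t(\hat x^t,w) \Big] \le 44 \, \E[\OPT(w)].
\]
\end{theorem}

The main example is $f^t(x,w) = w_t\, g^t(x)$. Here $g^t$ is a known continuous, nondecreasing convex function with $g^t(l^t)=0$, and $w$ is a log-concave vector of positive prices. Such vectors include:
\begin{itemize}
\item a nondegenerate Gaussian vector with any mean and covariance, conditioned to be positive;
\item an autoregressive process with nonnegative coefficients and independent, positive, log-concave innovations;
\item a uniform point in any bounded, open, convex uncertainty set of positive vectors.
\end{itemize}
Adding nonnegative fixed costs to the $f^t$ preserves the inequality in Theorem~\ref{th_main}. Hence the battery costs $(p^t+x)^2$ of \cite{ODDO} are covered when the load $p$ has a log-concave density and $p^t + l^t \ge 0$, the same sign condition as in that article. Since the $d^t$ are arbitrary, the model also allows look-ahead and several decisions per observation.

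\subsection{Base polyhedra revisited}

It is convenient to cut each variable into small units, a device also used for maximization in \cite{DK}. This turns the base polyhedron into a matroid and makes the costs linear.

\begin{definition}
A \emph{unit instance} consists of a matroid on $\cN = \{1,\dots,n\}$, a random vector $w$ as in $\Ilc$, and integers $0 \le d_1 \le \dots \le d_n \le d$. Each element $e$ has a cost $c_e(w) \ge 0$ that is concave on $\cW$ and depends only on $w_1,\dots,w_{d_e}$. An online policy decides whether to take $e$ using the information $\cF_e := \sigma(w_1,\dots,w_{d_e})$, and it must end with a basis with probability one. The minimum cost of a basis is denoted by $\OPT$.
\end{definition}

\begin{lemma}
\label{lemma_reduction}
Let $1 \le \alpha < \alpha'$. Suppose that for every unit instance and every $\epsilon>0$, some online policy has expected cost at most $\alpha \E[\OPT] + \epsilon$. Then for every instance in $\Ilc$, some online policy has expected cost at most $\alpha' \E[\OPT]$.
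\end{lemma}
\begin{proof}
See Appendix~\ref{app_reduction}.
\end{proof}

Until the end of Section~\ref{sec_analysis} we work with a unit instance. We write $\rho$ for the rank function and $\cl$ for the closure operator of the matroid. For $S \subseteq \cN$, the sets $S^{<e}$ and $S^{>e}$ contain the elements of $S$ before and after $e$. Let
\[
R(\tau) := \{ e \in \cN \mid c_e \le \tau \}.
\]
The greedy basis has exactly $\rho(\cN) - \rho(R(\tau))$ elements of cost greater than $\tau$. Therefore
\begin{equation}
\OPT = \int_0^\infty \big( \rho(\cN) - \rho(R(\tau)) \big) \, d\tau.
\label{eq_layer}
\end{equation}

Suppose that the set $B$ has been taken before $e$ and that $e \notin \cl(B)$. In hindsight, taking $e$ is optimal exactly when $c_e$ is at most
\begin{equation}
\theta_e := \min \{ \tau \ge 0 \mid e \in \cl(B \cup R(\tau)^{>e}) \},
\label{eq_theta}
\end{equation}
where $\min \emptyset := \infty$. We call $\theta_e$ the \emph{offline multiplier}. For the remaining problem, it plays the role of the aggregated optimal multiplier $\nu^t$ of \cite{ODDO}.

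\subsection{Solution approach}

The offline multiplier treats every future element as available, including those that the policy will decline. We replace these by the elements that the policy will select. To avoid a circular definition, we group the costs into levels and let each level count only on future selections at lower levels.

Fix $\tau_0 > 0$. For $j \in \mathbb{Z}$, let $\tau_j := 16^j \tau_0$ and $R_j := R(\tau_j)$. The \emph{level} of $e$ is the smallest $j \ge 0$ with $c_e \le \tau_j$. We define random sets $A_j$ of \emph{selected} elements. For $j<0$, let $A_j := \emptyset$. For $j \ge 0$, let
\begin{align}
Q_{e,j} &:= \big\{ e \notin \cl( A_j^{<e} \cup A_{j-1}^{>e} ) \big\}, \label{eq_Q} \\
A_j &:= A_{j-1} \cup \big\{ e \text{ of level } j \ \big|\ \Pro(Q_{e,j} \mid \cF_e) > \tfrac18 \big\}. \label{eq_A}
\end{align}
Thus $Q_{e,j}$ is the event that $e$ is not spanned by the earlier selections of level at most $j$ together with the later selections of lower level. The definition is a recursion on $j$ and, for fixed $j$, on $e$. Whether $e \in A_j$ is determined by $\cF_e$. We will repeatedly use that
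\begin{equation}
A_i \subseteq A_j \cap R_i \qquad \text{for all } i \le j.
\label{eq_nested}
\end{equation}

The events $Q_{e,j}$ shrink as $j$ grows. Hence $e$ is selected if and only if $c_e$ is at most the \emph{predicted multiplier}
\begin{equation}
\hat\nu_e := \sup \big\{ \tau_j \ \big|\ j \ge 0, \ \Pro(Q_{e,j} \mid \cF_e) > \tfrac18 \big\},
\label{eq_nu}
\end{equation}
where $\sup \emptyset := -\infty$. Algorithm~\ref{alg} takes every selected element that keeps its solution independent.

\begin{algorithm}
\caption{The online policy for a unit instance.}
\label{alg}
\begin{algorithmic}[1]
\STATE{\textbf{Input}: a unit instance and a number $\tau_0>0$}
\STATE{$B := \emptyset$}
\FOR{$e = 1,\dots,n$}
\STATE{Observe $w_1,\dots,w_{d_e}$ and determine $\hat\nu_e$ from (\ref{eq_nu})}
\IF{$c_e \le \hat\nu_e$ and $e \notin \cl(B)$}
\STATE{$B := B \cup \{e\}$}
\ENDIF
\ENDFOR
\STATE{\textbf{Output}: $B$}
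\end{algorithmic}
\end{algorithm}

\subsection{An illustrative example}

Suppose that one of three elements must be taken. The costs are $c_1 = 20$, $c_2 = 21$, and $c_3 = w_1+w_2$, where $w_1$ and $w_2$ are independent exponential variables of mean $1$. We observe $w_1$ at the start and $w_2$ at the third element. Let $\tau_0 = 1$, so that the first two elements have level $2$.

The set $A_1$ equals $\{3\}$ if $c_3 \le 16$ and is empty otherwise. Hence $Q_{1,2}$ is the event $w_1+w_2>16$, and the first element is selected exactly when $w_1 > 16 - \ln 8$. The second element plays no role in this decision, although it caps the offline multiplier $\theta_1 = \min(21,c_3)$. This is appropriate, because the second element is never selected. If the first element is not selected, then the third is selected at any cost. If the first is selected and $c_3 \le 16$, then the third is selected as well, but it is not taken.

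\section{Predictability and competitiveness}
\label{sec_analysis}

Section~\ref{sec_predict} derives the two consequences of log-concavity that we need. Section~\ref{sec_compete} uses them to prove Theorem~\ref{th_main}, and Section~\ref{sec_mean} treats the mean offline multiplier.

\subsection{Predictability of the multipliers}
\label{sec_predict}

We call a probability measure $\mu$ log-concave if it has a log-concave density on some affine subspace, which may be a point. Pr\'ekopa's theorem \cite{Prekopa} states that then
\begin{equation}
\mu(Z) \ge \mu(X)^{\eta} \mu(X')^{1-\eta}
\label{eq_Prekopa}
\end{equation}
for all $\eta \in (0,1)$ and all Borel sets with $Z \supseteq \eta X + (1-\eta) X'$.

The first lemma says that the probability of not being spanned decays at least exponentially in the price. In reliability theory this property is called an increasing failure rate average, and it is classical for coherent systems of independent components that have it \cite{BEM}. The proof is the dilation argument familiar from Borell's lemma \cite{Borell}.

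\begin{lemma}
\label{lemma_tail}
Let $\mu$ be a log-concave probability measure with $\mu(\cW)=1$. Fix $z \in \cN$ and $P,S \subseteq \cN$, and let
\[
p(\tau) := \mu\big( z \notin \cl(P \cup (R(\tau) \cap S)) \big).
\]
Then $p(\lambda\tau) \le p(\tau)^{\lambda}$ for all $\tau>0$ and $\lambda > 1$.
\end{lemma}
\begin{proof}
Let $X(\tau) \subseteq \cW$ be the event that defines $p(\tau)$. Take $w \in X(\lambda\tau)$ and $w' \in \cW$, and put $w'' := \frac1\lambda w + (1-\frac1\lambda) w'$. The costs are concave and nonnegative, so $c_e(w'') \ge c_e(w)/\lambda$ for every $e$. Every element that costs at most $\tau$ under $w''$ therefore costs at most $\lambda\tau$ under $w$. Hence $w'' \in X(\tau)$. Applying (\ref{eq_Prekopa}) to $X(\lambda\tau)$ and $\cW$ gives $p(\tau) \ge p(\lambda\tau)^{1/\lambda}$.
\end{proof}

Lemma~\ref{lemma_tail} is useful only while $p(\tau)$ is bounded away from one, and a single observation can raise a conditional probability from almost zero to one. We therefore split each observation into small steps. Let $U_k$ be the conditional distribution function of $w_k$ given $w_1,\dots,w_{k-1}$, evaluated at $w_k$. The variables $U_1,\dots,U_d$ are independent and uniform on $(0,1)$ \cite{Rosenblatt}. Up to null sets, $U_1,\dots,U_k$ generate the same $\sigma$-field as $w_1,\dots,w_k$.

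A \emph{moment} is a pair $s=(k,m)$ of integers with $1 \le k \le d$ and $m \ge 0$. We order the moments lexicographically, which is a well-order. Let $\cG_s$ be generated by $w_1,\dots,w_{k-1}$ and the first $m$ binary digits of $U_k$. The stopping argument below is of the kind used in good-$\lambda$ inequalities for martingales \cite{BG}.

\begin{lemma}
\label{lemma_digits}
The conditional distribution of $w$ given any $\cG_s$, or given any $\cF_e$, is almost surely log-concave. Moreover, let $Q$ be an event determined by $w$, and let $e \in \cN$. Let $\sigma$ be the first moment $s=(k,m)$ with $k > d_e$ and $\Pro(Q \mid \cG_s) > \frac14$, and let $\sigma := \infty$ if there is none. Almost surely on the event $\{\Pro(Q \mid \cF_e) \le \frac18\}$, the following hold:
\begin{enumerate}
\item[(i)] if $\sigma = s \ne \infty$, then $\Pro(Q \mid \cG_s) \le \frac12$;
\item[(ii)] if $\sigma = \infty$, then $Q$ does not occur;
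\item[(iii)] $\Pro(\sigma \ne \infty \mid \cF_e) \le \frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
Conditioning on $\cF_e$ fixes some coordinates of $w$. Conditioning on $\cG_{(k,m)}$ fixes $w_1,\dots,w_{k-1}$ and restricts $w_k$ to an interval. Both operations preserve the log-concavity of the density.

Write $q_{k,m} := \Pro(Q \mid \cG_{(k,m)})$. Each digit is a fair coin that is independent of everything revealed before it, so $q_{k,m+1} \le 2 q_{k,m}$. By martingale convergence, $q_{k,m} \to \Pro(Q \mid w_1,\dots,w_k)$ as $m \to \infty$. This limit equals $q_{k+1,0}$ if $k<d$, and it is the indicator of $Q$ if $k=d$.

Suppose that $\sigma = (k,m)$. The value $q_{k,0}$ either equals $\Pro(Q \mid \cF_e) \le \frac18$ or is a limit of values that are at most $\frac14$. Hence $m \ge 1$ and $q_{k,m} \le 2 q_{k,m-1} \le \frac12$, which proves (i). If $\sigma=\infty$, the same reasoning shows that the indicator of $Q$ is at most $\frac14$, which proves (ii). Finally, (iii) follows from
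\[
\tfrac18 \ge \Pro(Q \mid \cF_e) \ge \sum_s \E\big[ \mathbf 1_{\{\sigma = s\}} \Pro(Q \mid \cG_s) \ \big|\ \cF_e \big] \ge \tfrac14 \Pro(\sigma \ne \infty \mid \cF_e). \qedhere
\]
\end{proof}

By the first part of Lemma~\ref{lemma_digits}, we may apply Lemma~\ref{lemma_tail} conditionally on $\cF_e$ or $\cG_s$. The set $P$ may then be random, as long as it is determined by the information on which we condition.

\subsection{Competitiveness of the policy}
\label{sec_compete}

By Lemma~\ref{lemma_reduction}, Theorem~\ref{th_main} follows from the next result.

\begin{theorem}
\label{th_unit}
For every unit instance and every $\epsilon>0$, there is a $\tau_0>0$ for which Algorithm~\ref{alg} returns a basis with probability one and has expected cost at most $43.8\,\E[\OPT] + \epsilon$.
\end{theorem}

We compare the rank that the policy leaves uncovered at price $\tau_j$ with the rank that the offline optimum leaves uncovered. For $j \in \mathbb{Z}$, let
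\[
C_j := \E[\rho(\cN) - \rho(A_j)], \qquad D_j := \E[\rho(\cN) - \rho(R_j)].
\]
Lemma~\ref{lemma_count} shows that the policy does not select too much, so that its cost is controlled by the $C_j$. Lemma~\ref{lemma_loss}, the core of the proof, shows that it does not select too little: $C_j$ exceeds $D_j$ by only a tiny fraction of the uncovered ranks at lower levels.

\begin{lemma}
\label{lemma_count}
For every $j \ge 0$, we have $\E\,|A_j \setminus A_{j-1}| \le 8 (C_{j-1} - C_j)$.
\end{lemma}
\begin{proof}
For $e \notin A_{j-1}$, we have $A_j^{<e} \cup A_{j-1}^{>e} = A_j^{<e} \cup A_{j-1}$. Add the elements of $A_j \setminus A_{j-1}$ to $A_{j-1}$ in their order of arrival. The rank then increases at $e$ exactly when $Q_{e,j}$ occurs. Since $\cF_e$ determines whether $e \in A_j \setminus A_{j-1}$, it follows from (\ref{eq_A}) that
\[
C_{j-1} - C_j = \E\Big[ \sum_{e \in A_j \setminus A_{j-1}} \Pro(Q_{e,j} \mid \cF_e) \Big] \ge \tfrac18\, \E\,|A_j \setminus A_{j-1}|. \qedhere
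\]
\end{proof}

\begin{lemma}
\label{lemma_loss}
For every $j \ge 0$, we have
\[
C_j \le D_j + 2^{-15} \Big( C_{j-1} + \tfrac12 C_{j-2} + 4 \sum_{k \ge 1} \big(\tfrac34\big)^{16^k} C_{j-2-k} \Big).
\]
\end{lemma}
\begin{proof}
Fix $j$, and call the elements of $R_j \setminus A_j$ \emph{declined}. A declined element $z$ has some level $i \le j$ and fails the test in (\ref{eq_A}) at that level. Since $Q_{z,j} \subseteq Q_{z,i}$, it satisfies
\begin{equation}
\Pro(Q_{z,j} \mid \cF_z) \le \tfrac18.
\label{eq_declined}
\end{equation}
Let $\sigma_z$ be the moment given by Lemma~\ref{lemma_digits} for the event $Q_{z,j}$ and the element $z$.

For the analysis only, we maintain a \emph{watch list} $Y$, which is initially empty. We process the elements in order. A declined element $z$ joins $Y$ when it is processed, and it is removed from $Y$ at the moment $\sigma_z$ if $\sigma_z \ne \infty$. A removal at moment $(k,m)$ takes place after all elements with $d_e<k$ have been processed and before any other element is processed. Removals at the same moment are carried out one at a time, in the order of the elements. In this way, the list just before a removal at moment $s$ is determined by $\cG_s$. The list $Y_e$ just before $e$ is processed is determined by $\cF_e$.

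At any point of this process, let
\[
H(\tau) := Y \ \cup\ \{\text{processed elements of } A_j\} \ \cup\ \{\text{unprocessed elements of } R(\tau)\}.
\]
Initially, $H(\tau) = R(\tau)$. At the end, $H(\tau) = Y \cup A_j$. By Lemma~\ref{lemma_digits}(ii), every element that is still in $Y$ at that point lies in $\cl(A_j)$. The final rank of $H(\tau)$ is therefore $\rho(A_j)$.

We call the removal of $z$ \emph{$\tau$-critical} if it lowers the rank of $H(\tau)$, that is, if $z \notin \cl(H(\tau) \setminus \{z\})$. Let $N(\tau)$ be the number of $\tau$-critical removals. The proof has four steps.

\medskip\noindent
\emph{Step 1: all lost rank is due to removals.}
Processing an element does not change $H(\tau_j)$. Indeed, an element of $R_j$ either belongs to $A_j$ or joins $Y$, and any other element never lies in $H(\tau_j)$. Comparing the initial and final ranks gives $N(\tau_j) = \rho(R_j) - \rho(A_j)$. Hence
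\begin{equation}
C_j - D_j = \E[N(\tau_j)].
\label{eq_step1}
\end{equation}

\medskip\noindent
\emph{Step 2: a removal is far less likely to be critical at the higher price.}
Fix an element $z$ and a moment $s$. The event that $z$ is declined and $\sigma_z = s$ belongs to $\cG_s$. On this event, let $p(\tau)$ be the conditional probability, given $\cG_s$, that the removal of $z$ is $\tau$-critical. By (\ref{eq_nested}), the set $H(\tau_{j-1}) \setminus \{z\}$ contains $A_j^{<z} \cup A_{j-1}^{>z}$. A $\tau_{j-1}$-critical removal thus implies $Q_{z,j}$, and Lemma~\ref{lemma_digits}(i) gives $p(\tau_{j-1}) \le \frac12$.

Now apply Lemma~\ref{lemma_tail}. Here $P$ consists of $Y \setminus \{z\}$ and the processed elements of $A_j$, and $S$ is the set of unprocessed elements. We obtain $p(\tau_j) \le p(\tau_{j-1})^{16} \le 2^{-15} p(\tau_{j-1})$. Taking expectations and summing over all $z$ and $s$ yields
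\begin{equation}
\E[N(\tau_j)] \le 2^{-15}\, \E[N(\tau_{j-1})].
\label{eq_step2}
\end{equation}

\medskip\noindent
\emph{Step 3: counting the critical removals at the lower price.}
Define the events
\[
G_e(\tau) := \big\{ e \notin \cl( Y_e \cup A_j^{<e} \cup R(\tau)^{>e} ) \big\}.
\]
By (\ref{eq_nested}), we have $G_e(\tau_{j-1}) \subseteq Q_{e,j}$. Let $J$ be the number of declined elements $e$ for which $G_e(\tau_{j-1})$ occurs.

Processing $e$ changes $H(\tau_{j-1})$ only if $e \in R_j \setminus R_{j-1}$. In that case $e$ is added to this set, and the rank increases exactly when $G_e(\tau_{j-1})$ occurs. At most $J$ of these increases come from declined elements. Every other increase comes from an element $e \in A_j \setminus A_{j-1}$ for which $Q_{e,j}$ occurs. As in the proof of Lemma~\ref{lemma_count}, there are $\rho(A_j) - \rho(A_{j-1})$ such elements. Comparing the initial and final ranks of $H(\tau_{j-1})$ gives
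\[
\rho(A_j) \le \rho(R_{j-1}) + J + \rho(A_j) - \rho(A_{j-1}) - N(\tau_{j-1}).
\]
Since $\rho(R_{j-1}) \le \rho(\cN)$, it follows that
\begin{equation}
\E[N(\tau_{j-1})] \le C_{j-1} + \E[J].
\label{eq_step3}
\end{equation}

\medskip\noindent
\emph{Step 4: bounding $\E[J]$.}
Let $p_e(\tau) := \Pro(G_e(\tau) \mid \cF_e)$. For each integer $i<j$, let $Z_i$ be the set of declined elements with $p_e(\tau_i) \ge \frac34$. We claim that
\begin{equation}
\E\,|Z_i| \le 4 C_i.
\label{eq_Z}
\end{equation}
Call $e \in Z_i$ \emph{lasting} if $G_e(\tau_i)$ occurs and $\sigma_e = \infty$. Whether $e \in Z_i$ is determined by $\cF_e$. Given $\cF_e$, an element of $Z_i$ is lasting with probability at least $\frac34 - \frac12 = \frac14$, by Lemma~\ref{lemma_digits}(iii).

Let $e$ be lasting. All earlier lasting elements lie in $Y_e$. Moreover, $A_i \subseteq A_j^{<e} \cup R(\tau_i)^{>e}$, by (\ref{eq_nested}) and because $e \notin A_j$. Hence $e$ is not spanned by $A_i$ together with the earlier lasting elements. There are therefore at most $\rho(\cN) - \rho(A_i)$ lasting elements, which proves (\ref{eq_Z}).

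Now let $e$ be declined, and let $k \ge 0$ be the smallest integer with $e \in Z_{j-2-k}$. If $k=0$, we use the bound $p_e(\tau_{j-1}) \le \frac18$, which follows from (\ref{eq_declined}). If $k \ge 1$, then $p_e(\tau_{j-1-k}) < \frac34$, and Lemma~\ref{lemma_tail} gives $p_e(\tau_{j-1}) \le (\frac34)^{16^k}$. If there is no such $k$, the latter bound holds for every $k \ge 1$, so $p_e(\tau_{j-1}) = 0$. Together with (\ref{eq_Z}), this gives
\begin{equation}
\E[J] = \E\Big[ \sum_{e \text{ declined}} p_e(\tau_{j-1}) \Big] \le \tfrac12 C_{j-2} + 4 \sum_{k \ge 1} \big(\tfrac34\big)^{16^k} C_{j-2-k}.
\label{eq_step4}
\end{equation}
The lemma follows from (\ref{eq_step1}), (\ref{eq_step2}), (\ref{eq_step3}), and (\ref{eq_step4}).
\end{proof}

It remains to add up the levels.

\begin{proof}[Proof of Theorem~\ref{th_unit}]
For $i \ge 0$, let $\Sigma_i := \sum_{j \le i} \tau_j C_j$. This sum is finite, and its terms with $j<0$ add up to $\rho(\cN)\tau_0/15$. Multiply the inequality of Lemma~\ref{lemma_loss} by $\tau_j$ and sum over $0 \le j \le i$. Since $\tau_j = 16^h \tau_{j-h}$, we obtain
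\[
\Sigma_i \le \frac{\rho(\cN)\tau_0}{15} + \sum_{j \in \mathbb{Z}} \tau_j D_j + \gamma \Sigma_i,
\qquad
\gamma := 2^{-15} \Big( 16 + 128 + 4 \sum_{k \ge 1} \big(\tfrac34\big)^{16^k} 16^{k+2} \Big).
\]
The first term of the last series is less than $41.1$, and its other terms add up to less than $0.1$. Thus $\gamma < 309 \cdot 2^{-15} < 0.01$. Letting $i \to \infty$ gives
\begin{equation}
\Sigma := \sum_{j \in \mathbb{Z}} \tau_j C_j \le \frac{1}{0.99} \Big( \frac{\rho(\cN)\tau_0}{15} + \sum_{j \in \mathbb{Z}} \tau_j D_j \Big).
\label{eq_Sigma}
\end{equation}

Next we choose $\tau_0$. Fix $\delta>0$ and consider $\tau_0 = \delta \cdot 16^{-\xi}$ for $\xi \in [0,1]$. A change of variables and (\ref{eq_layer}) show that
\[
\int_0^1 \sum_{j \in \mathbb{Z}} \tau_j D_j \, d\xi = \frac{\E[\OPT]}{\ln 16}.
\]
Hence some $\tau_0 \le \delta$ satisfies $\sum_j \tau_j D_j \le \E[\OPT]/\ln 16$. For this choice $\Sigma$ is finite, so $C_j \to 0$ as $j \to \infty$. The selected elements therefore span the matroid with probability one. Algorithm~\ref{alg} returns a maximal independent subset of them, which is then a basis.

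An element of $A_j \setminus A_{j-1}$ costs at most $\tau_j$, and $C_{j-1} = C_j$ for $j<0$. By Lemma~\ref{lemma_count} and (\ref{eq_Sigma}), the expected cost is at most
\[
8 \sum_{j \in \mathbb{Z}} \tau_j (C_{j-1} - C_j) = 120\, \Sigma \le \frac{120}{0.99 \ln 16}\, \E[\OPT] + 9 \rho(\cN)\delta.
\]
The coefficient of $\E[\OPT]$ is less than $43.8$. Choosing $\delta$ small enough completes the proof.
\end{proof}

\subsection{Using the mean offline multiplier}
\label{sec_mean}

The mean of past optimal multipliers is among the best predictors in the experiments of \cite{ODDO}. Its conditional version $m_e := \E[\theta_e \mid \cF_e]$, with $\theta_e$ as in (\ref{eq_theta}), is simpler than (\ref{eq_nu}): each scenario requires only one greedy computation. After inflation, it gives a logarithmic ratio.

\begin{proposition}
\label{prop_mean}
Consider a unit instance with $n \ge 2$, and let $K := \ln(2n)$. The policy that takes $e \notin \cl(B)$ if and only if $c_e \le K m_e$ returns a basis of expected cost at most $2K\, \E[\OPT]$.
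\end{proposition}
\begin{proof}
See Appendix~\ref{app_mean}.
\end{proof}

\section{Limits of the result}
\label{sec_limits}

We now show that updating, submodularity, and joint log-concavity each matter. A policy has \emph{fixed multipliers} if it chooses numbers $\hat\nu^1,\dots,\hat\nu^T$ in advance and, at stage $t$, minimizes $f^t(x) - \hat\nu^t x$ over the values of $x$ that admit a feasible completion. On a base polyhedron, the original ODDO algorithm is of this type. In the examples below, $f^t(x) = c^t x$, and only $c^t$ is newly observed at stage $t$.

\begin{proposition}
\label{prop_limits}
For every $n \ge 2$, there are instances with the following ratios of expected online cost to expected offline cost.
\begin{enumerate}
\item[(a)] On an instance in $\Ilc$ with $T = 2n+1$ and independent costs, every policy with fixed multipliers has ratio at least $n/4$.
\item[(b)] On a network flow polytope with $T=2n$ and independent uniform costs, every online policy has ratio at least $\frac12\sqrt{n/\pi}$.
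\item[(c)] On the unit simplex with $T=n+1$, where the costs are dependent and each is constant or uniform, every online policy has ratio at least $\frac12(\sqrt n - 1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $0 \le x^t \le 1$ and $\sum_t x^t = n+1$. The first $n$ costs are exponential with mean $1$, the next is $e^n$, and the last $n$ are zero. Then $\E[\OPT] \le 1/n$. In each of the first $n$ stages, every value in $[0,1]$ admits a feasible completion. If $\hat\nu^t > 1$ for some $t \le n$, the policy chooses $x^t=1$ whenever $c^t \le 1$. This costs $1 - 2/e > \frac14$ in expectation. Otherwise, with probability at least $e^{-n}$ it buys nothing in the first $n$ stages and must then pay $e^n$.

(b) We send one unit of flow over $n$ parallel paths of two arcs: $x \ge 0$, $x^i = x^{n+i}$ for $i \le n$, and $\sum_{i \le n} x^i = 1$. The costs are uniform on $(0,1)$. The last $n$ variables are fixed before their costs are seen, so every policy pays at least $\frac12$ in expectation. On the other hand,
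\[
\E[\OPT] \le 2\, \E\big[ \min_i \max(c^i,c^{n+i}) \big] = 2 \int_0^1 (1-s^2)^n \, ds \le \sqrt{\pi/n}.
\]

(c) Let $c^1 = \epsilon := n^{-1/2}$, and let $U$ be uniform on $(0,1)$. With probability $\epsilon$, independently of $U$, all later costs equal $1 - \epsilon U$. Otherwise, for $t \ge 2$, the cost $c^t$ is $1-\epsilon$ times the fractional part of $U + t/n$. Each $c^t$ with $t \ge 2$ is then uniform on $(0,1)$. Every policy pays at least $\epsilon x^1 + \epsilon(1-\epsilon)(1-x^1) \ge \epsilon(1-\epsilon)$ in expectation. In the second case some cost is at most $1/n$, so $\E[\OPT] \le \epsilon^2 + 1/n = 2/n$.
\end{proof}

\section{Discussion}
\label{sec_disc}

\subsection{Computing the prediction}
The probabilities in (\ref{eq_A}) refer to the future behavior of the lower levels, so a direct implementation requires nested simulation. Theorem~\ref{th_main} should therefore be read as a bound on the price of not knowing the future. It holds in particular for the optimal policy of the associated multistage stochastic program. It is open whether a polynomial-time rule attains a constant ratio. It is also open whether a set of past instances can replace knowledge of the conditional distributions.

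\subsection{The constant}
We have made little effort to optimize the constant $44$. It cannot be reduced below $2$, because of independent exponential costs on the simplex \cite{LM}. A guarantee for the whole class $\Ilc$ thus cannot by itself account for the ratios close to one that are observed in \cite{ODDO}. Explaining those requires additional assumptions, such as small variances.

\subsection{Problem structure}
The authors of \cite{ODDO} expected their structural lemmas to depend on submodularity. Proposition~\ref{prop_limits}(b) shows a corresponding barrier for all online policies, already for network flows with independent costs. Special flow problems, such as their inventory problem with few factories, may still admit a bounded ratio.

\section{Conclusions}
\label{sec_concl}

We showed that separable convex costs can be minimized online over any base polyhedron within a factor $44$ of the expected offline optimum. This holds whenever the costs are nonnegative and the marginal costs are nonnegative concave functions of data with a known log-concave density. Within this class, neither the horizon nor the dependence between the stages affects the guarantee. The policy keeps the central principle of ODDO, which is to decide each stage by means of a predicted multiplier. Its predictions are updated over time and are based on what the policy itself will select later.

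\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lemma_reduction}}
\label{app_reduction}

\begin{proof}
Suppose first that $\E[\OPT]=0$. Choose $w^0 \in \cW$ with $\OPT(w^0)=0$, and let $x$ be optimal for $w^0$. Each function $f^t(x^t,\cdot)$ is concave and nonnegative, and it vanishes at a point of the open set $\cW$. It is therefore identically zero, and the policy that always chooses $x$ has cost zero.

Now let $\E[\OPT]>0$. After translating each $x^t$ by $l^t$, we may assume that $l^t=0$ for all $t$. Then $r$ is nondecreasing, that is, a polymatroid rank function. We use three standard facts (see \cite{Fujishige,Helgason}).
\begin{enumerate}
\item For polymatroid rank functions $r'$ and $r''$, we have $\cB(r'+r'') = \cB(r') + \cB(r'')$.
\item If $r'$ is integer-valued, every point of $\cB(r')$ is within $\ell_\infty$-distance $1$ of an integer point of $\cB(r')$.
\item Let $r'$ be integer-valued, and create $r'(\{t\})$ units for each $t$. The sets of units whose vector of counts per stage lies in $\cB(r')$ are the bases of a matroid.
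\end{enumerate}

The polymatroid rank functions on $\cT$ form a rational polyhedral cone. Hence $r = \sum_h a_h r_h$ for finitely many integer-valued polymatroid rank functions $r_h$ and numbers $a_h \ge 0$. For a positive integer $M$, let $\tilde r := \sum_h \lfloor M a_h \rfloor r_h$. Then $r - \tilde r/M$ is a polymatroid rank function whose values are $O(1/M)$. Fix $y \in \cB(r - \tilde r/M)$, and let
\[
\Lambda_M := \{ y + k/M \mid k \in \cB(\tilde r) \cap \mathbb{Z}^T \}.
\]
By the first two facts, $\Lambda_M \subseteq \cB(r)$, and every point of $\cB(r)$ is within distance $O(1/M)$ of $\Lambda_M$. Let $\OPT_M$ be the minimum cost over $\Lambda_M$. By continuity, $\OPT_M(w) \to \OPT(w)$ for every $w$. Since $\OPT_M \le \sum_t f^t(u^t,w)$, dominated convergence gives $\E[\OPT_M] \to \E[\OPT]$.

Apply the third fact to $\tilde r$, and order the units by stage. Give the $i$-th unit $e$ of stage $t$ the parameter $d_e := d^t$ and the cost
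\[
c_e(w) := f^t\big(y^t + \tfrac{i}{M}, w\big) - f^t\big(y^t + \tfrac{i-1}{M}, w\big).
\]
The arguments lie in $[0,u^t]$, and $c_e$ is nonnegative and concave. We have thus defined a unit instance.

By convexity, the unit costs of a stage are nondecreasing in $i$. Any $k^t$ units of stage $t$ therefore cost at least $f^t(y^t + k^t/M,w) - f^t(y^t,w)$, with equality for the first $k^t$ units. In particular, the optimum of the unit instance is $\OPT_M - F$, where $F := \sum_t f^t(y^t,w) \ge 0$.

Run the assumed policy on the unit instance. If it takes $k^t$ units of stage $t$, choose $\hat x^t := y^t + k^t/M$. This is an online policy for the original instance, and its expected cost is at most
\[
\E[F] + \alpha\, \E[\OPT_M - F] + \epsilon \le \alpha\, \E[\OPT_M] + \epsilon.
\]
For large $M$ and small $\epsilon$, this is at most $\alpha' \E[\OPT]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_mean}}
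\label{app_mean}

\begin{proof}
If $e$ is not spanned by $B$ and all later elements, then $m_e=\infty$ and $e$ is taken. The policy therefore ends with a basis. In all other cases, $m_e$ is finite.

Suppose that $0<m_e<\infty$, and let $p(\tau) := \Pro(\theta_e > \tau \mid \cF_e)$. By Lemma~\ref{lemma_tail}, $p(\tau)^{1/\tau}$ is nonincreasing. Hence $p(\tau) - \exp(-\tau/m_e)$ changes sign at most once, from positive to negative. Its integral over $(0,\infty)$ is zero, so its integral over $(K m_e,\infty)$ is at most zero. Thus
\begin{equation}
\E[(\theta_e - K m_e)^+ \mid \cF_e] \le \frac{m_e}{2n}.
\label{eq_excess}
\end{equation}
This inequality also holds if $m_e = 0$.

Let $V_e$ be the minimum cost of extending the set held after step $e$ to a basis using later elements, so that $V_0 = \OPT$. Let $\pi_e$ be the payment in step $e$, and let $q := 1 - \frac{1}{2n}$. If $e \in \cl(B)$, then $V_e = V_{e-1}$. Otherwise, formula (\ref{eq_layer}) for the remaining problem gives two cases.
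\begin{itemize}
\item If $e$ is taken, then $V_{e-1} - V_e = \min(c_e,\theta_e)$. For $0<m_e<\infty$, we have $\min(c_e,\theta_e) \ge \frac{c_e}{K m_e} \min(K m_e,\theta_e)$. By (\ref{eq_excess}), the conditional expectation of $V_{e-1}-V_e$ is then at least $q c_e/K$. The same bound is immediate if $m_e \in \{0,\infty\}$.
\item If $e$ is not taken, then $V_e - V_{e-1} = (\theta_e - c_e)^+$ and $\theta_e \le V_e$. By (\ref{eq_excess}), the conditional expectation of $V_e - V_{e-1}$ is at most $\frac{1}{2n}\E[V_e \mid \cF_e]$.
\end{itemize}
Combining the cases gives $\E[V_{e-1}] \ge q\, \E[V_e + \pi_e/K]$. Iterating, we find $\E[\OPT] \ge q^n\, \E[\sum_e \pi_e]/K$. The claim follows because $q^n \ge \frac12$.
\end{proof}

\end{document}
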